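# A Short Proof of the Efficiency Bound for a Newton-PCG Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Xue, Zhang and Zhong studied an inexact Newton method in which one Cholesky factorization serves as the preconditioner for several subsequent conjugate gradient steps. Assuming that the Hessian is positive definite at the minimizer and Lipschitz continuous near it, they proved local convergence and a lower bound for Brent's efficiency coefficient. We prove the same theorem, for all values of the parameters, by two short inductions. The first works directly on the conjugate gradient recurrences, so no convergence theory of that method and no eigenvalue estimates are needed. We also give a short derivation of their comparison with Newton's method: when the cost of evaluating derivatives is neglected, the ratio of the two lower bounds is asymptotic to $\log_2 n$ in dimension $n$.

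**Mathematics Subject Classification:** 90C30, 65K05.

**Key words:** Chord method, Efficiency coefficient, Inexact Newton method, Local convergence, Preconditioned conjugate gradient method.

## 1. Introduction

Let $x^*$ be a solution of the problem

$$\min f(x),\qquad x\in R^n. \tag{1.1}$$

When derivatives are cheap, most of the work in Newton's method goes into the Cholesky factorization (CF) of the Hessian. It is then natural to keep a factorization for several steps and use it as the preconditioner in the preconditioned conjugate gradient (PCG) method.

The local theory of approximate Newton steps was developed by Dembo, Eisenstat and Steihaug [2], and for iterative inner solvers by Sherman [9]. Deng and Wang [3] analyzed the efficiency of a Newton-PCG method under a nondegeneracy condition on the third derivative. Deng, Xue, Zhang and Zhong [4] removed that condition and treated a whole family of methods. Their main theorem [4, Theorem 3.9] bounds from below the efficiency coefficient of Brent [1]. Optimizing the bound gives a method whose guaranteed efficiency exceeds that of Newton's method by a factor asymptotic to $\log_2 n$, if derivative evaluations are not counted. A closely related comparison is given in [5].

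The proof in [4] goes through five lemmas. It symmetrizes the preconditioned system with a matrix square root, estimates the condition number by Gerschgorin's theorem, applies the Chebyshev bound for conjugate gradients, and converts back from the energy norm. It then follows ratios of logarithms of errors through several case distinctions.

The present proof needs none of these steps. Let $\varepsilon$ be the error at the point of factorization. The PCG recurrences themselves show that each step length is $1+O(\varepsilon)$ and that the previous search direction has relative weight $O(\varepsilon)$. Hence each subiteration multiplies the residual by $O(\varepsilon)$. The error after a PCG step is then bounded by a sum of three powers of $\varepsilon$, and the smallest exponent is the one in the theorem. Apart from elementary matrix norm estimates, the only tool is Taylor's formula.

The gain of one factor $\varepsilon$ per solve with a frozen matrix is a classical idea. It underlies the chord method and Shamanskii's method [8, 1]. Forsgren [6] uses it with a stationary inner iteration to match $p$ Newton steps by one factorization and $2^p-1$ solves. The splitting of the new error into a Taylor remainder and a linear residual is the usual one from [2]. The algorithms and the results reproved here belong to [4]. What we contribute is the shorter argument, in particular the direct treatment of the recurrences in Lemma 3.2.

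The hypotheses are those of [4].

**ASSUMPTION (A1).** The Hessian $\nabla^2 f$ satisfies a Lipschitz condition near $x^*$.

**ASSUMPTION (A2).** The symmetric matrix $\nabla^2 f(x^*)$ is positive definite.

Section 2 describes the family of methods, and Section 3 proves the main theorem. Section 4 chooses the parameters and makes the comparison with Newton's method. Arithmetic is exact, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and empty sums are zero.

## 2. The Algorithmic Model

The inner solver is the conjugate gradient method [7] for $As=b$, with preconditioner $C$, at most $l$ subiterations, and a tolerance exponent $\theta>0$.

**ALGORITHM PCG$(C,A,b,l,\theta)$**

*Step 0.* Put $s_0=0$, $r_0=b$ and $i=1$.

*Step 1.* If $\|r_{i-1}\|\le\|b\|^{1+\theta}$ or $i-1=l$, return $s_{i-1}$.

*Step 2.* Put $t_{i-1}=r_{i-1}^TCr_{i-1}$ and

$$q_i=\begin{cases}Cr_0,& i=1,\\ Cr_{i-1}+(t_{i-1}/t_{i-2})\,q_{i-1},& i>1,\end{cases}\qquad \lambda_i=\frac{t_{i-1}}{q_i^TAq_i},$$

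$$s_i=s_{i-1}+\lambda_iq_i,\qquad r_i=r_{i-1}-\lambda_iAq_i.$$

Increase $i$ by one and return to Step 1.

Thus $r_i=b-As_i$. (In [4] the residual has the opposite sign, and the search direction displayed there must accordingly be read with $-z$ in place of $z$.)

The outer method depends on an integer $p\ge0$, positive integers $l_1,\dots,l_p$, and positive reals $\alpha_1,\dots,\alpha_p$.

**ALGORITHM CF-PCG$(p;l_1,\dots,l_p;\alpha_1,\dots,\alpha_p)$**

Choose $x^0$. For $k=0,1,\dots$, write $k=j(p+1)+m$ with $0\le m\le p$ and proceed as follows.

*Step 1.* Stop if $\nabla f(x^k)=0$.

*Step 2 (CF step).* If $m=0$, factorize $B=\nabla^2f(x^k)$ and put $s^k=-B^{-1}\nabla f(x^k)$.

*Step 3 (PCG step).* If $m\ge1$, keep $B$ and let $s^k$ be the output of

$$\mathrm{PCG}\big(B^{-1},\ \nabla^2f(x^k),\ -\nabla f(x^k),\ l_m,\ l_m/\alpha_m\big).$$

*Step 4.* Put $x^{k+1}=x^k+s^k$.

A *cycle* consists of one CF step and the $p$ PCG steps that follow it.

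## 3. The Efficiency Analysis of the Algorithmic Model

Our aim is Theorem 3.5. We begin with the quantity to be estimated.

**DEFINITION 3.1** ([1]). Let $x^k\to x^*$, and let $Q[x^{i-1},x^i]$ denote the cost of the $i$-th step. The *efficiency coefficient* is

$$\Gamma=\liminf_{k\to\infty}\frac{\ln(-\ln\|x^k-x^*\|)}{\sum_{i=1}^kQ[x^{i-1},x^i]}.$$

If the method stops at $x^*$, we put $\Gamma=+\infty$.

Define exponents by $\nu_0=1$, $\nu_1=2$ and

$$\nu_{m+1}=\nu_m+\min\Big\{\nu_m,\ l_m,\ \frac{l_m\nu_m}{\alpha_m}\Big\},\qquad m=1,\dots,p. \tag{3.1}$$

For $m\ge1$ these are the numbers $\underline v_m$ of [4, (3.30), (3.39), (3.40)]. Indeed, the increment there is $l_m\nu_m/\max(\nu_m,\alpha_m)$ when this is at most $\nu_m$, and is $\nu_m$ otherwise.

Below, $X=O(Y)$ means that $\|X\|\le KY$ whenever $0<\varepsilon\le\delta$, for some positive constants $K$ and $\delta$. In Lemma 3.2 these constants depend only on $l$ and on the constants in the hypotheses. In Lemma 3.3 they depend only on $f$, $x^*$ and the parameters. Both inductions have bounded length, so the constants may change at each step.

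**LEMMA 3.2.** *Let $C$ be symmetric positive definite, and suppose that*

$$C=O(1),\qquad C^{-1}=O(1),\qquad AC=I+O(\varepsilon).$$

*For small $\varepsilon$, Algorithm PCG$(C,A,b,l,\theta)$ is well defined, and its output $s$ satisfies*

$$b-As=O\big(\|b\|^{1+\theta}+\varepsilon^l\|b\|\big). \tag{3.2}$$

*Proof.* Note that $A=(AC)C^{-1}=O(1)$. Suppose that subiteration $i$ is executed. Then $\rho=\|r_{i-1}\|$ is nonzero, and $t_{i-1}$ lies between two positive constant multiples of $\rho^2$. We show by induction on $i$ that

$$q_i=Cr_{i-1}+O(\varepsilon\rho). \tag{3.3}$$

This is clear for $i=1$. If it holds for $i$, then

$$Aq_i=r_{i-1}+O(\varepsilon\rho),\qquad q_i^TAq_i=t_{i-1}+O(\varepsilon\rho^2).$$

Hence $\lambda_i$ is defined, $\lambda_i=1+O(\varepsilon)$, and

$$r_i=r_{i-1}-\lambda_iAq_i=O(\varepsilon\rho). \tag{3.4}$$

If there is a further subiteration, then

$$q_{i+1}-Cr_i=(t_i/t_{i-1})\,q_i=O(\|r_i\|^2/\rho)=O(\varepsilon\|r_i\|),$$

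which is (3.3) for $i+1$.

On return, either the residual has norm at most $\|b\|^{1+\theta}$, or (3.4) has been applied $l$ times and the residual is $O(\varepsilon^l\|b\|)$. □

**LEMMA 3.3.** *Assume (A1) and (A2). Let a cycle start at $x_0$, and put $\varepsilon=\|x_0-x^*\|$. For small $\varepsilon$, its iterates $x_1,\dots,x_{p+1}$ are well defined until the algorithm stops, and*

$$x_m-x^*=O(\varepsilon^{\nu_m}),\qquad m=0,\dots,p+1. \tag{3.5}$$

*Proof.* The case $m=0$ is trivial. Suppose that (3.5) holds for some $m\le p$, and put

$$A=\nabla^2f(x_m),\qquad C=\nabla^2f(x_0)^{-1},\qquad b=-\nabla f(x_m).$$

Since $\nu_m\ge1$, both Hessians equal $\nabla^2f(x^*)+O(\varepsilon)$ by (A1). By (A2) they are positive definite and bounded, with bounded inverses. In particular $AC=I+O(\varepsilon)$, and Lemma 3.2 applies.

As $\nabla f(x^*)=0$, Taylor's formula and (A1) give

$$b=O(\varepsilon^{\nu_m}),\qquad A(x_m-x^*)+b=O(\varepsilon^{2\nu_m}).$$

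If the step $s=x_{m+1}-x_m$ has residual $r=b-As$, it follows that

$$x_{m+1}-x^*=A^{-1}\big(A(x_m-x^*)+b-r\big)=O\big(\varepsilon^{2\nu_m}+\|r\|\big).$$

For $m=0$ we have $r=0$, which gives the exponent $\nu_1=2$. For $m\ge1$, (3.2) with $\theta=l_m/\alpha_m$ gives

$$x_{m+1}-x^*=O\big(\varepsilon^{2\nu_m}+\varepsilon^{\nu_m+l_m\nu_m/\alpha_m}+\varepsilon^{\nu_m+l_m}\big).$$

By (3.1), the smallest of these exponents is $\nu_{m+1}$. □

*Remark 3.4.* We use the cost model of [4], which counts multiplicative operations. Evaluating one Hessian and one gradient costs $Q_{Hg}\ge0$. The linear algebra of a CF step costs $Q_D$, and one PCG subiteration costs at most $Q_I$, where

$$Q_D=\tfrac16n^3+\tfrac32n^2-\tfrac23n,\qquad Q_I=2n^2+6n+2. \tag{3.6}$$

With $Q_{HgD}=Q_{Hg}+Q_D$, a cycle therefore costs at most

$$W=Q_{HgD}+pQ_{Hg}+Q_I\sum_{t=1}^pl_t.$$

**THEOREM 3.5** ([4, Theorem 3.9]). *Assume (A1) and (A2), and fix any parameters as in Section 2.*

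*(1) For $x^0$ sufficiently close to $x^*$, Algorithm CF-PCG$(p;l_1,\dots,l_p;\alpha_1,\dots,\alpha_p)$ is well defined and converges to $x^*$, and*

$$\Gamma\ \ge\ \frac{\ln\nu_{p+1}}{W}. \tag{3.7}$$

*(2) Define recursively $\mu_m=2+\sum_{t<m}l'_t$ and $l'_m=\min\{l_m,\mu_m\}$. Then*

$$\nu_{p+1}\le\mu_{p+1}=2+\sum_{t=1}^pl'_t.$$

*If $\alpha_m\le\mu_m$ for $m=1,\dots,p$, then equality holds, and $\nu_{p+1}$ is unchanged when every $l_m$ is replaced by $l'_m$.*

*Proof.* (1) Put $\nu=\nu_{p+1}\ge2$ and $\varepsilon_j=\|x^{j(p+1)}-x^*\|$. Let $K\ge1$ and $\delta$ be constants for (3.5). Decrease $\delta$ so that $K\delta\le\exp(-1)$ and $x^*$ is the only stationary point within distance $K\delta$ of $x^*$. Whenever $\varepsilon_j\le\delta$, we have

$$K\varepsilon_{j+1}\le K^2\varepsilon_j^\nu\le(K\varepsilon_j)^\nu.$$

Thus, if $\varepsilon_0\le\delta$, induction gives $\varepsilon_j\le\delta$ and $K\varepsilon_j\le\exp(-\nu^j)$ for every $j$. For $k=j(p+1)+m$ with $0\le m\le p$, (3.5) now yields

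$$\|x^k-x^*\|\le K\varepsilon_j\le\exp(-\nu^j).$$

So the iteration either stops at $x^*$ or converges to it. In the latter case, the first $k$ steps cost at most $(j+1)W$, and

$$\Gamma\ge\lim_{j\to\infty}\frac{j\ln\nu}{(j+1)W}=\frac{\ln\nu}{W}.$$

(2) We have $\mu_1=\nu_1=2$ and $\mu_{m+1}=\mu_m+\min\{\mu_m,l_m\}$. Comparison with (3.1) gives $\nu_m\le\mu_m$ by induction. If $\nu_m=\mu_m\ge\alpha_m$, the third entry of the minimum in (3.1) is at least $l_m$ and can be omitted, so $\nu_{m+1}=\mu_{m+1}$. This proves the equality. Replacing each $l_m$ by $l'_m$ leaves all $\mu_m$ unchanged, which proves the last assertion. □

## 4. The Implementable Algorithm and Its Comparison with Newton's Method

We now recover the consequences drawn in [4, Theorems 4.1–4.5]. For an integer $\sigma\ge0$, put

$$\bar p(\sigma)=\lceil\log_2(2+\sigma)\rceil-1,\qquad v(\sigma)=\frac{\ln(2+\sigma)}{Q_{HgD}+\bar p(\sigma)Q_{Hg}+\sigma Q_I}.$$

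The sequence $v(\sigma)$ is positive and tends to zero, so it has a maximizer $\sigma^*$. Write $v^*=v(\sigma^*)$.

**ALGORITHM CF-PCG**

In the model of Section 2, take $p=\bar p(\sigma^*)$. If $p\ge1$, take

$$\alpha_m=2^m\ \ (1\le m\le p),\qquad l_m=2^m\ \ (1\le m<p),\qquad l_p=2+\sigma^*-2^p.$$

**THEOREM 4.1.** *Assume (A1) and (A2), and let $x^0$ be sufficiently close to $x^*$. Then Algorithm CF-PCG is well defined and has $\Gamma\ge v^*$. No choice of parameters makes the right-hand side of (3.7) larger than $v^*$. If, in addition, $\nabla^2f(x)$ has condition number one for all $x$ near $x^*$, then*

$$\Gamma\ge\frac{\ln(2+\sigma^*)}{Q_{HgD}+\bar p(\sigma^*)(Q_{Hg}+Q_I)}. \tag{4.1}$$

*Proof.* We have $2^p<2+\sigma^*\le2^{p+1}$, so $1\le l_p\le2^p$ when $p\ge1$. Therefore $\mu_m=2^m=\alpha_m$ and $l'_m=l_m$ for $1\le m\le p$, and $\sum_tl_t=\sigma^*$. Theorem 3.5 gives $\nu_{p+1}=2+\sigma^*$ and $\Gamma\ge v^*$.

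For arbitrary parameters, put $\sigma=\sum_tl'_t\le\sum_tl_t$. Since $\mu_{m+1}\le2\mu_m$,

$$\nu_{p+1}\le2+\sigma=\mu_{p+1}\le2^{p+1}.$$

Hence $p\ge\bar p(\sigma)$, and the right-hand side of (3.7) is at most $v(\sigma)\le v^*$.

Under the additional hypothesis, $A$ and $C$ are positive multiples of $I$ in every PCG step, so $r_1=0$. The denominator in (4.1) then bounds the cost of a cycle. This is the only property of $W$ used in proving (3.7). □

Newton's method is the case $p=0$, for which (3.7) gives the lower bound $v_N=\ln2/Q_{HgD}$. The next theorem compares the two lower bounds $v^*$ and $v_N$.

**THEOREM 4.2** ([4, Theorem 4.5]). *Suppose that $Q_{Hg}=0$, with $Q_D$ and $Q_I$ given by (3.6). Then:*

*(1) $v^*/v_N>1$ for $n=16$;*

*(2) $v^*/v_N$ is strictly increasing in $n$ for $n\ge16$;*

*(3) $v^*/v_N\sim\log_2n$ as $n\to\infty$.*

*Proof.* With $\tau=Q_D/Q_I$, we have

$$\frac{v^*}{v_N}=\max_{\sigma=0,1,\dots}\frac{\log_2(2+\sigma)}{1+\sigma/\tau},\qquad 12\tau=n+\frac{6-5/n}{1+3/n+1/n^2}. \tag{4.2}$$

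Thus $\tau$ increases strictly with $n$, and $\tau\sim n/12$.

(1) For $n=16$ we have $\tau=1056/610$. Since $2^{19}<3^{12}$,

$$1+\frac1\tau=\frac{833}{528}<\frac{19}{12}<\log_23.$$

So the term $\sigma=1$ in (4.2) exceeds $1$.

(2) The term $\sigma=0$ equals $1$, and every other term increases strictly with $n$. For $n\ge16$, the maximum is therefore attained at some $\sigma\ge1$, and that term becomes strictly larger when $n$ increases.

(3) Let $\tau\ge3$. For every $\sigma\ge0$,

$$\ln(2+\sigma)\le\ln\tau+\ln(1+\sigma/\tau)\le(1+\sigma/\tau)\ln\tau.$$

This bounds the maximum in (4.2) from above, and the choice $\sigma=\lfloor\tau/\ln\tau\rfloor$ bounds it from below:

$$\frac{\log_2(\tau/\ln\tau)}{1+1/\ln\tau}\ \le\ \frac{v^*}{v_N}\ \le\ \log_2\tau.$$

Both bounds are asymptotic to $\log_2n$. □
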